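\documentclass{amsart}

\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{define}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\id}[1]{\langle #1\rangle}

\begin{document}

\title[Finite Convergence When the Infimum Is Not Achievable]
{Finite Convergence of Tangency and Polar SDP Relaxations When the Infimum Is Not Achievable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
SDP relaxations based on tangency varieties, polar varieties and gradient
tentacles were designed for polynomials whose infimum is not achievable. Guo,
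Wang and Zhou pointed out that their finite convergence was unknown. We answer
this question. With a generic center or generic coordinates, the tangency and
polar relaxations converge finitely whenever the infimum is not achievable,
although they can fail to do so when it is. Gradient tentacles and the tangency
variety centered at the origin can fail in both cases. The main tool is a
Positivstellensatz that allows zero as an asymptotic value. It also shows that
every positive polynomial $f$ is a sum of squares modulo the ideal
$\id{x+\tau^2\nabla f}$. This leads to exact certificates for the infimum of a
rational function that need no achievability, closedness at infinity or
genericity.
\end{abstract}

\maketitle

\section{Introduction}

Let $p,q,h_i,g_j\in\RR[x]=\RR[x_1,\ldots,x_n]$ and
\[
S=\{x\in\RR^n\mid h_1(x)=\cdots=h_{m_1}(x)=0,\ g_1(x)\ge0,\ldots,g_{m_2}(x)\ge0\}.
\]
We study the problem of computing
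\begin{equation}\label{pro:r}
r^*:=\inf\{p(x)/q(x)\mid x\in S,\ q(x)\ne0\}
\end{equation}
by semidefinite programming (SDP). Adding a variable $y$ and the equation
$yq=1$ turns it into a problem of the form
\begin{equation}\label{pro:f}
f^*:=\inf\{f(x)\mid x\in S\},\qquad f\in\RR[x].
\end{equation}
Lasserre's hierarchy \cite{Las} bounds $f^*$ from below using sums of squares
(SOS). A hierarchy has \emph{finite convergence}, or is \emph{exact}, if its
bounds equal $f^*$ from some order on.

When $f^*$ is achievable, exact hierarchies are obtained by adding optimality
conditions as constraints. This began with the gradient relaxation of Nie,
Demmel and Sturmfels \cite{NDS}. Nie's Jacobian relaxation \cite{NieJac} is exact
on nonsingular sets, and Guo, Wang and Zhou \cite{GWZ} extended this to sets
with finitely many singularities. Abril Bucero and Mourrain \cite{BM} and Mai
and Magron \cite{MM} treat more singular sets by decomposing them.

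When $f^*$ is not achievable, there is no minimizer to satisfy such conditions.
One remedy is homogenization. In \cite{GWZ} it gives an exact hierarchy for
\eqref{pro:r}, provided that the homogenized problem has a minimizer and the
same optimal value. The values agree if $S$ is closed at infinity. Huang, Nie
and Yuan \cite{HNY} prove finite convergence after homogenization under
optimality conditions at every minimizer, including those at infinity.

The other remedy is to replace the critical points by a larger set on which $f$
still has infimum $f^*$. Three such sets have been proposed:
\begin{itemize}
\item the \emph{gradient tentacles} of Schweighofer \cite{Schw};
\item the \emph{truncated tangency varieties} of H\`a and Pham \cite{HP1,HP2};
\item the \emph{truncated polar varieties} of Guo, Safey El Din and Zhi
\cite{GSZ}, and of Greuet, Guo, Safey El Din and Zhi \cite{GGSZ}.
\end{itemize}
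These five papers prove asymptotic convergence. Their finite convergence is
recorded as unknown in \cite[Sections 1 and 4.1]{GWZ}, and this is why
achievability has to be assumed there.

In this paper, we show that non-achievability is the favorable case.
\begin{enumerate}
\item If $f^*$ is finite and not achievable, the tangency relaxations with a
generic center and the polar relaxations in generic coordinates are always
exact. The same holds if there are minimizers and all are nondegenerate.
Nothing is assumed at infinity (Theorem \ref{thm:generic}).
\item For $S=\RR^2$ these relaxations are exact whether or not $f^*$ is achievable
(Theorem \ref{thm:plane}). For every $n\ge3$, all the methods fail on a
polynomial with an achievable infimum (Theorem \ref{thm:robinson}).
\item For every $n\ge3$, there is a polynomial with a non-achievable infimum for
which neither the tangency variety centered at the origin nor any gradient
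tentacle gives an exact hierarchy (Theorem \ref{thm:counter}).
\end{enumerate}

The failure in (3) can be repaired without a generic choice. It suffices to
replace the truncation by the inequality $x^T\nabla f\le0$. With one more
variable $\tau$, no inequality is needed: every $f\in\RR[x]$ satisfies
\[
f>0\text{ on }\RR^n\ \Longrightarrow\
f\text{ is SOS modulo }\id{x+\tau^2\nabla f}\ \Longrightarrow\
f\ge0\text{ on }\RR^n.
\]
Theorem \ref{thm:prox} proves this on closed manifolds as well. For \eqref{pro:r},
we then delete the critical and singular points, which makes the infimum
non-achievable on purpose. If what remains is dense in the feasible set, we get
a certificate for $r^*$ itself (Theorem \ref{thm:rational}). The singular locus may
have positive dimension, $p$ and $q$ may have common zeros, and $S$ need not be
closed at infinity.

Section \ref{sec:pos} proves the Positivstellensatz behind these results.
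Section \ref{sec:old} applies it to the existing relaxations and gives the
counterexamples. Section \ref{sec:rat} removes the genericity and returns to
rational functions.

\medskip
\noindent{\bf Notation.} We write $\|x\|$ for the Euclidean norm,
$\id{\cdot}$ for a generated ideal, and $I(K)$ for the ideal of polynomials
vanishing on $K$. A property holds for \emph{generic} $a\in\RR^n$ if it holds
outside a semialgebraic set of dimension less than $n$. The order of a Laurent
series in $\RR((t))$ is denoted by $\ord$. We use the standard facts on
semialgebraic sets in \cite{BCR}, including curve selection and the finiteness
of the set of critical values of a polynomial on a semialgebraic manifold.

\section{A Positivstellensatz with Zero as an Asymptotic Value}\label{sec:pos}

In this section, $K=\{x\in\RR^n\mid h_i(x)=0,\ g_j(x)\ge0\}$ is given by any
finite lists of polynomials. Its \emph{preordering} $T$ consists of the sums
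\[
\sum_i\phi_ih_i+\sum_{\nu}\sigma_\nu g_\nu,\qquad
g_\nu=\prod_jg_j^{\nu_j},\quad\nu_j\in\{0,1\},
\]
where $\phi_i\in\RR[x]$ and each $\sigma_\nu$ is SOS. Let $T^{(N)}$ be the set of
such sums whose terms have degree at most $2N$. The $N$-th relaxation for
minimizing $f$ on $K$ is the SDP
\begin{equation}\label{relax}
f_N:=\sup\{\gamma\mid f-\gamma\in T^{(N)}\}.
\end{equation}
Other degree conventions lead to the same notion of finite convergence. The
value of the dual moment relaxation lies between $f_N$ and $\inf_Kf$.

\subsection{Exactness and tame polynomials}

By the Krivine--Stengle Positivstellensatz \cite[Section 4.4]{BCR}, every
$b\in I(K)$ satisfies $-b^{2l}\in T$ for some $l\ge1$. The set $T\cap(-T)$ is an
ideal, so it contains a power of $I(K)$. In particular, $T=\RR[x]$ if $K$ is
empty. The next lemma is known; compare \cite{Sch05} and the proof of
\cite[Theorem 1.1]{NieOpt}.

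\begin{lemma}\label{lem:exact}
For $\varphi\in\RR[x]$, there exists $N$ with $\varphi+\varepsilon\in T^{(N)}$ for
all $\varepsilon>0$ if and only if $\varphi\in T+I(K)$.
\end{lemma}

\begin{proof}
Suppose $N$ exists. Let $K_\nu=K\cap\{g_\nu>0\}$, and let the vector $b_\nu$ list a
basis of the polynomials of degree at most $N$ modulo $I(K_\nu)$. On $K$ we have
$\varphi+\varepsilon=\sum_\nu g_\nu b_\nu^TQ_{\nu,\varepsilon}b_\nu$ with
$Q_{\nu,\varepsilon}\succeq0$. For $\varepsilon\le1$, each summand is at most
$\varphi+1$. The vectors $b_\nu(x)$ with $x\in K_\nu$ span the whole space, so the
matrices $Q_{\nu,\varepsilon}$ are bounded. A limit as $\varepsilon\to0$ gives
$\varphi\in T+I(K)$.

Conversely, let $\varphi=\theta+b$ with $\theta\in T$ and $-b^{2l}\in T$. Choose
$c>0$ such that $\chi(s)=1+s+cs^{2l}$ is nonnegative, hence SOS. Then
\[
\varphi+\varepsilon=\theta+\varepsilon\chi(b/\varepsilon)+c\varepsilon^{1-2l}(-b^{2l}),
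\]
and the degrees do not depend on $\varepsilon$.
\end{proof}

\begin{define}
An \emph{asymptotic value} of $f$ on $K$ is a finite limit of $f(x_k)$, where
$x_k\in K$ and $\|x_k\|\to\infty$. We call $f$ \emph{tame} if it is bounded on $K$
and has finitely many asymptotic values on $K$.
\end{define}

The tame polynomials form a ring. We use the following extension of
Schm\"udgen's theorem.

\begin{theorem}[{Schweighofer \cite[Theorem 9]{Schw}}]\label{thm:schw}
If $f$ is tame, $f>0$ on $K$, and all asymptotic values of $f$ on $K$ are
positive, then $f\in T$.
\end{theorem}

In the methods above, this theorem is applied to $f-f^*+\varepsilon$. It does not
apply to $f-f^*$, which has a zero or the asymptotic value zero. Our first step
adapts the ``basic lemma'' used for compact sets in \cite{KMS} and
\cite[Chapter 9]{Mar}.

\begin{lemma}\label{lem:basic}
Let $f$ and $w$ be tame, with $f\ge0$ on $K$. If $f-f^2w\in T$, then $f\in T$.
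\end{lemma}

\begin{proof}
The closure $Z\subset\RR^2$ of $(f,w)(K)$ is compact. At each $(\xi,\eta)\in Z$
there is a number $c$ such that
\[
\alpha:=1-c\xi>0,\qquad\beta:=\eta+c(1-\xi\eta)>0.
\]
Indeed, take $c>-\eta$ if $\xi=0$, and take $c$ slightly below $1/\xi$ if $\xi>0$.
These conditions are open, and they are convex in $c$. By a partition of unity
and the Weierstrass approximation theorem, a polynomial $c(\xi,\eta)$ satisfies
them on all of $Z$. Theorem \ref{thm:schw} gives $\alpha(f,w),\beta(f,w)\in T$.
Since $\alpha\cdot(1-\xi\eta)+\beta\xi=1$, we obtain
\[
f=\alpha(f,w)\,(f-f^2w)+\beta(f,w)\,f^2\in T.\qedhere
\]
\end{proof}

\subsection{Approximation at the ends of a curve}

Let $C\subset\RR^k$ be a semialgebraic set of dimension at most one, with
coordinates $z_1,\ldots,z_k$. Outside a large ball, $C$ is a finite union of arcs
tending to infinity. We call their germs the \emph{ends} of $C$. An end lies on
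an irreducible algebraic curve and determines a real place of its function
field, with completion $\RR((t))$. For a suitable uniformizer $t$, the end is
parametrized by convergent Laurent series $z(t)$ with $t$ small and of one sign.
Orders along an end refer to this uniformizer. Two ends can share a place, one
for each sign of $t$.

The next lemma is a form of the strong approximation theorem.

\begin{lemma}\label{lem:dense}
Let $P_1,\ldots,P_s$ be distinct real places of irreducible curves in $\RR^k$.
Suppose $0<\ord z_1<\infty$ and $\ord z_2<0$ at each of them. Then the image of
$\RR[z]$ in $L=\prod_{i=1}^s\RR((t))$ is dense in the $t$-adic topology.
\end{lemma}

\begin{proof}
The closure $A$ of the image is a subring containing $\RR[[z_1]]$. For large $l$,
the element $u=z_1z_2^l$ has negative order at every $P_i$. Hence $u^{-1}$ lies in
$\prod_i\RR[[t]]$, which is a finite $\RR[[z_1]]$-module. Multiplying an integral
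equation for $u^{-1}$ by a power of $u$ shows that
$u^{-1}\in\RR[[z_1]][u]\subset A$. Thus $z_1^{-1}=z_2^lu^{-1}\in A$, and $A$
contains $\RR(z_1)$.

Let $B$ be the coordinate ring of the union of the curves. Since $z_1$ is
nonconstant on each curve, $B\otimes_{\RR[z_1]}\RR(z_1)$ is the product of their
function fields. So $A$ contains this product, which is dense in $L$ by weak
approximation.
\end{proof}

We can now prove the main result of this section. The set $K$ may have any
dimension; only an image of it has to be a curve.

\begin{theorem}\label{thm:pos}
Let $f$ be nonnegative and bounded on $K$. Suppose there are a finite set
$E\subset\RR$ and a polynomial map $F=(f,\|x\|^2,F_3,\ldots,F_k)$ such that
\begin{enumerate}
\item[(i)] $C=F(K\setminus f^{-1}(E))$ has dimension at most one;
\item[(ii)] for each end of $C$ along which $z_1>0$ and $z_1\to0$, there is
$G\in\RR[z]$ with $G\circ F\in T$ such that $\ord G$ is finite and
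$\ord G\equiv\ord z_1\pmod 2$.
\end{enumerate}
Then $f\in T$ if and only if $f\in T+\id{f^2}$. In particular, $f\in T$ if $f>0$
on $K$.
\end{theorem}

\begin{proof}
If $f>0$ on $K$, then $T+\id{f^2}$ is a preordering of the empty set and equals
$\RR[x]$. So it suffices to show that $f\in T+\id{f^2}$ implies $f\in T$.

Enlarge $E$ so that it contains $0$ and the limit of $z_1$ along every end of $C$.
This preserves (i) and (ii). Any sequence tending to infinity in $K$ has a
subsequence that stays in $f^{-1}(E)$ or is mapped by $F$ into one end. Hence $f$
is tame. If $x\in K$ and $F(x)=z(t)$ lies on an end, then $\|x\|^2=z_2(t)$. So
every fixed polynomial in $x$ is bounded there by a fixed power of $1/|t|$.

Call an end \emph{low} if $z_1\to0$ along it. Let $P_1,\ldots,P_s$ be the distinct
places of the low ends, and let $G_1,\ldots,G_s$ be given by (ii). At $P_i$, the
series $z_1/G_i$ has even order and is positive on the end. So it has a square
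root $\zeta_i\in\RR((t))$. Also $z_2\to\infty$ along every end, because $F$ is
bounded on bounded sets. Thus Lemma \ref{lem:dense} applies. Choose
$b,b_1,\ldots,b_s\in\RR[z]$ such that, to high order in $t$,
\begin{itemize}
\item $b$ agrees with $z_1^{-3}$ at every $P_i$;
\item $b_i$ agrees with $z_1^{-2}\zeta_i$ at $P_i$, and with $0$ at the other places.
\end{itemize}

By hypothesis, $f-f^2w_0\in T$ for some $w_0\in\RR[x]$. The polynomial
$\theta_0=(f-f^2w_0)(1+fw_0/2)^2$ lies in $T$ and is congruent to $f$ modulo $f^3$.
Both properties are shared by
\[
\theta_1=\bigl(1-f^3b(F)\bigr)^2\theta_0+f^4\sum_{i=1}^sb_i(F)^2G_i(F).
\]
Write $f-\theta_1=f^3v$ with $v\in\RR[x]$. Over a low end, the first term of
$\theta_1$ and the difference between the second term and $f$ are both
$O(|t|^l)$. Here $l$ can be made arbitrarily large by improving the
approximations. We fix them so that $v$ is bounded on the parts of $K$ over the
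low ends.

It remains to control the other ends and the fibers over $E$. Put
\[
\pi=\prod_{c\in E\setminus\{0\}}(1-f^3/c^3)^{e},\qquad
w=\frac{1-\pi^2}{f}+f\pi^2v,
\]
where $e\ge1$. Then $f-f^2w=\pi^2\theta_1\in T$. The first term of $w$ is a
polynomial in $f$, so it is tame. The second term vanishes on $f^{-1}(E)$ and
tends to zero over the low ends. Over any other end, $\pi=O(|t|^e)$, so the second
term tends to zero there too if $e$ is large. Therefore $w$ is tame, and Lemma
\ref{lem:basic} gives $f\in T$.
\end{proof}

\begin{cor}\label{cor:curve}
Let $f$ be nonnegative and bounded on $K$. Suppose
$\dim(K\setminus f^{-1}(E))\le1$ for some finite set $E$. Then $f\in T$ if and only
if $f\in T+\id{f^2}$. In particular, $f\in T$ if $f>0$ on $K$.
\end{cor}

\begin{proof}
Take $F=(f,\|x\|^2,x)$ and consider an end as in (ii). If $\ord f$ is even, let
$G=1$. If it is odd, then $f<0$ on the arc $x(t)$ with the opposite sign of $t$.
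This arc satisfies the equations $h_i=0$ but is not in $K$, so some $g_j$ is
negative on it. Since $g_j\ge0$ on the end itself, $\ord g_j$ is odd. Let $G=g_j$.
\end{proof}

\begin{remark}
For compact $K$, the equivalence of $f\in T$ and $f\in T+\id{f^2}$ is due to
Scheiderer; see \cite[Chapter 9]{Mar}. The closest noncompact results are his
theorems on virtually compact subsets of irreducible curves \cite{Sch03} and
Plaumann's on reducible curves \cite{Pla}. The idea of working at the real points
at infinity of a curve comes from there. Our applications need more: the ideals
need not be radical, the critical fibers can have any dimension, and in Section
\ref{sec:rat} every fiber can have positive dimension.
\end{remark}

\section{Tangency, Polar and Gradient Tentacle Relaxations}\label{sec:old}

Throughout this section, $f^*$ in \eqref{pro:f} is finite and $M>f^*$ is fixed.
Call $x\in S$ \emph{singular} if the gradients of the $h_i$ and of the $g_j$
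vanishing at $x$ are linearly dependent. We make a real version of the assumption
in \cite{GWZ}.

\begin{assumption}\label{assump}
The set $S$ has finitely many singular points.
\end{assumption}

Let $\psi=\|x-a\|^2$ or $\psi=a^Tx$, where $a\in\RR^n$. Let $\Gamma$ be the set of
$x\in S$ at which $\nabla f$, $\nabla\psi$ and the gradients of the active
constraints are linearly dependent. Put
\begin{equation}\label{def:K}
K=\{x\in\Gamma\mid M-f(x)\ge0\}.
\end{equation}
We describe $K$ by the constraints of $S$, the inequality $M-f\ge0$, and any
equations that cut out $\Gamma$ in $S$, such as those built from Jacobian minors.
Let $T$ be the resulting preordering.

For $\psi=\|x-a\|^2$, the set $K$ is the truncated tangency variety with center $a$.
It is used with $a=0$ in \cite{HP1,HP2}. A minimizer of $f$ on the intersection
of $S$ with a sphere centered at $a$ lies in $\Gamma$. Hence $\inf_Kf=f^*$ and
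$f_N\le f^*$.

For $\psi=a^Tx$, the set $K$ is a truncated polar variety. For $S=\RR^n$ and
generic $a$, the bounds \eqref{relax} increase to $f^*$ by \cite{GSZ}. For a smooth
variety, the method of \cite{GGSZ} also uses the polar varieties of its sections
by a generic flag of linear subspaces. The least of the resulting bounds
increases to $f^*$.

Finally, for $S=\RR^n$, the gradient tentacles of \cite{Schw} are the sets
$K=\{g\ge0\}$, where
\begin{equation}\label{def:tent}
g=1-\|\nabla f\|^2\|x\|^2\quad\text{or}\quad
g=1-\|\nabla f\|^{2l}(1+\|x\|^2)^{l+1},\quad l\ge1.
\end{equation}

\subsection{Exactness for generic centers and coordinates}

\begin{lemma}\label{lem:generic}
Under Assumption \ref{assump}, for either form of $\psi$ and generic $a$, there is
a finite set $E$ with $\dim(\Gamma\setminus f^{-1}(E))\le1$.
\end{lemma}

\begin{proof}
Partition the nonsingular points of $S$ according to their active constraints.
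This gives finitely many manifolds $Y$. Let $E$ consist of the critical values of
$f$ on these manifolds and its values at the singular points. Denote by $N_xY$ the
normal space. The set
\[
\{(x,v)\mid x\in Y\setminus f^{-1}(E),\ v\in N_xY+\RR\nabla f(x)\}
\]
has dimension at most $n+1$. Map it to $\RR^n$ by $(x,v)\mapsto x-v$ in the tangency
case and by $(x,v)\mapsto v$ in the polar case. The fiber over a generic $a$ has
dimension at most one, and it projects onto $(\Gamma\cap Y)\setminus f^{-1}(E)$.
\end{proof}

Call a minimizer of \eqref{pro:f} \emph{nondegenerate} if it is nonsingular and
satisfies strict complementarity and the second order sufficient condition. These
are the conditions used for compact sets in \cite{NieOpt}, following Marshall
\cite{Mar}.

\begin{theorem}\label{thm:generic}
Let Assumption \ref{assump} hold and let $a$ be generic. Suppose that $f^*$ is not
achievable, or more generally that every minimizer is nondegenerate. Then
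$f-f^*\in T$ for both forms of $\psi$. Consequently, the tangency relaxations of
\cite{HP1,HP2} with a generic center and the polar relaxations of \cite{GSZ,GGSZ} in
generic coordinates have finite convergence.
\end{theorem}

\begin{proof}
The polynomial $\varphi=f-f^*$ is nonnegative and bounded on $K$. By Lemma
\ref{lem:generic}, Corollary \ref{cor:curve} applies to it. If $f^*$ is not
achievable, then $\varphi>0$ on $K$, so $\varphi\in T$.

In general, the set $Z$ of minimizers is discrete and semialgebraic, hence finite.
At $u\in Z$, complete the $h_i$ and the active $g_j$ to analytic coordinates by
functions $\xi$ vanishing at $u$. Near $u$,
\[
\varphi=\sum_ic_ih_i+\sum_{j\text{ active}}d_jg_j+\xi^TQ(\xi)\xi
\]
with analytic coefficients. Nondegeneracy says that $d_j(u)>0$ and $Q(0)\succ0$. So
each $d_j$ is a square and the last term is SOS in the ring of analytic germs.
Truncation gives $\varphi\in T+I(\{u\})^l$ for every $l$. By the Chinese remainder
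theorem, $\varphi\in T+I(Z)^l$. Now $T+\id{\varphi^2}$ is a preordering of $Z$, so
it contains $I(Z)^l$ for large $l$. Hence $\varphi\in T+\id{\varphi^2}$, and
Corollary \ref{cor:curve} gives $\varphi\in T$.

For \cite{GGSZ}, the same argument applies to each section. Generic sections are
manifolds, which is all that Lemma \ref{lem:generic} uses, and a nondegenerate
minimizer remains nondegenerate on a submanifold. In every case the bounds are at
least $f^*$ for large $N$, and they never exceed $f^*$.
\end{proof}

In the plane, no condition on the minimizers is needed.

\begin{theorem}\label{thm:plane}
If $S=\RR^2$, the tangency relaxations with any center and the polar relaxations in
generic coordinates are exact for every $f$ that is bounded below.
\end{theorem}

\begin{proof}
Let $\varphi=f-f^*$. If $\Gamma=\RR^2$, then $\varphi$ is a polynomial in $\psi$ that
is nonnegative on $\psi(\RR^2)$, and so $\varphi$ is SOS.

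Otherwise $\dim K\le1$. Let $J=I(K\cap\{\varphi>0\})$. The ideal $J+\id\varphi$ has
finitely many complex zeros. Scheiderer \cite[Theorem 4.8]{Sch01} proved that
positive semidefinite elements of a two-dimensional regular semilocal ring are SOS.
Hence $d^2\varphi$ is SOS for a polynomial $d$ that vanishes at none of these zeros.
Choose $b$ with $bd\equiv1$ modulo $J+\id\varphi$. Since $\varphi J\subset I(K)$,
\[
\varphi=b^2d^2\varphi+(1-b^2d^2)\varphi\in T+I(K)+\id{\varphi^2}.
\]
Corollary \ref{cor:curve}, applied to the preordering $T+I(K)$, gives
$\varphi\in T+I(K)$. Lemma \ref{lem:exact} completes the proof.
\end{proof}

\subsection{Failure of exactness in three or more variables}

We begin with an achievable infimum. The Robinson form
\[
R=x_1^6+x_2^6+x_3^6-\sum_{i\ne j\le3}x_i^4x_j^2+3x_1^2x_2^2x_3^2
\]
is nonnegative. Its real zeros are the ten lines spanned by $(1,\pm1,\pm1)$,
$(1,\pm1,0)$, $(1,0,\pm1)$ and $(0,1,\pm1)$, and no nonzero cubic form vanishes on all
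of them \cite{Rez}. So a polynomial vanishing on these lines has order at least four
at the origin.

\begin{theorem}\label{thm:robinson}
Let $n\ge3$, $S=\RR^n$ and $f=R+x_4^2+\cdots+x_n^2$. Then $f_N<f^*=0$ for all $N$ if
$K$ is a gradient tentacle, a truncated tangency variety with generic center or
center $0$, or a generic truncated polar variety.
\end{theorem}

\begin{proof}
Write $x=(x',x'')$ and $a=(a',a'')$ with $x',a'\in\RR^3$. In each case $K$ is described
by equations and one inequality $g\ge0$. It contains the ten lines in $\{x''=0\}$,
and $g>0$ on them. If $f_N\ge0$, Lemma \ref{lem:exact} gives $f=\sigma_0+\sigma_1g$ on
$K$ with $\sigma_0,\sigma_1$ SOS. Every square in them vanishes on the ten lines.
Hence $f=O(\delta^8)$ at points of $K$ with $x'=O(\delta)$ and $x''=O(\delta^5)$. We
get a contradiction by finding such points with $R(x')\ge c\delta^6$ for a fixed
$c>0$ and all small $\delta>0$.

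For the tentacles and for the center $0$, take $x=(\delta y,0)$, where $y$ maximizes
$R$ on the unit sphere.

In the other cases, we may assume that $a'$ is orthogonal to none of the ten lines.
Consider the surfaces
\[
\Pi_\delta=\{y\in\RR^3\mid (a')^Ty-\delta\|y\|^2/2=1\}.
\]
On the plane $\Pi_0$, the function $R$ is coercive and has ten zeros. Join two of
them by a segment. Choose a disc containing the segment such that the minimum of $R$
on its boundary exceeds the maximum on the segment. Choose also a small circle
around the first zero on which $R\ge2c>0$. For small $\delta\ge0$, this configuration
persists on a part of $\Pi_\delta$ that is a graph over the disc. The mountain pass
theorem gives a critical point $y_\delta$ of $R|_{\Pi_\delta}$ in this part, with
$R(y_\delta)\ge c$.

In the tangency case, $x'=\delta y_\delta$ satisfies $\nabla R(x')=\lambda(x'-a')$ with
$\lambda=O(\delta^5)$. Define $x''$ by $2x''=\lambda(x''-a'')$. In the polar case,
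$x'=\delta y_0$ satisfies $\nabla R(x')=\lambda a'$ with $\lambda=O(\delta^5)$. Put
$x''=\lambda a''/2$. In both cases $x\in K$ has the required properties.
\end{proof}

We next show that the center in Theorem \ref{thm:generic} cannot be arbitrary. The
obstruction is the surface $w^2=t(t^2+\xi^2)$, which is known to carry nonnegative
germs that are not SOS; see \cite{Fer}. We need all odd powers of such a germ to
have this property. For polynomials, this phenomenon is studied in \cite{BKR}.

\begin{lemma}\label{lem:D4}
Let $D=\{(t,\xi,w)\in\RR^3\mid w^2=t(t^2+\xi^2),\ t>0\}$. No odd power of $t$ agrees on
$D$, near the origin, with a sum of squares of analytic germs.
\end{lemma}

\begin{proof}
By Weierstrass division, each germ agrees on $D$ with one of the form
$A(t,\xi)+wB(t,\xi)$. Averaging a representation over the two signs of $w$ gives
\[
t^{2m+1}=\sum_iA_i^2+t(t^2+\xi^2)\sum_iB_i^2
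\]
for $t>0$, and hence as power series. The first sum has even order unless it is
zero, and the second term has odd order unless it is zero. So $t^{2m+1}$ is the
lowest form of the second term. This is impossible, as $t^2+\xi^2$ does not divide it.
\end{proof}

\begin{theorem}\label{thm:counter}
For every $n\ge3$, there is a polynomial $f>0$ on $S=\RR^n$ with $f^*=0$ such that
$f_N<0$ for all $N$, on every truncated tangency variety with center $0$ and on every
gradient tentacle.
\end{theorem}

\begin{proof}
We treat $n=3$. For larger $n$, add $x_4^2+\cdots+x_n^2$ and argue in the subspace
where these variables vanish. Put $r=\|x\|$ and $v=x_2r$. Since $r^2$ and $v^2$ are
polynomials, so are
\[
P=\frac{x_2(3-v^2)}2+(v^2-1)^2-\frac{x_2^3(1+x_1^2)}4,\qquad u=r^2P^2.
\]
Direct computation gives
\begin{align}
rP+1&=(v+1)^2\Bigl[r(v-1)^2+\frac{2-v}2\Bigr]-\frac{rx_2^3(1+x_1^2)}4,\label{eq:plus}\\
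rP-1&=(v-1)^2\Bigl[r(v+1)^2-\frac{v+2}2\Bigr]-\frac{rx_2^3(1+x_1^2)}4.\label{eq:minus}
\end{align}

\emph{Step 1: $rP>-1$ on $\RR^3$.} This is clear from \eqref{eq:plus} if $x_2\le0$. If
$x_2>0$, then $x_2^2\le v\le r^2$ and $x_1^2x_2^2\le v^2$. So
$rx_2^3(1+x_1^2)\le v^2(v+1)$. The bracket in \eqref{eq:plus} is at least $v/4$. For
$v\le1$ this is obvious, and for $v\ge1$ it follows from $r\ge1$ and
$v^2-\frac{11}4v+2>0$. Hence $rP+1\ge v(v+1)/4>0$.

\emph{Step 2: the polynomial $f$.} By Step 1, $u<1$ on the closed set $\{P\le0\}$. A
continuous semialgebraic function on a closed set has polynomial growth
\cite[Proposition 2.6.2]{BCR}. So there are $c>0$ and an integer $k\ge0$ with
$|P|(5-u)^2\le c(1+r^2)^k(u-1)^2$ on this set. Define
\[
f=\frac{P(5-u)^2}{32}+c(1+r^2)^k(u-1)^2.
\]
Then $f>0$ where $P\le0$. Where $P>0$, the two terms are nonnegative and do not vanish
together. Thus $f>0$ on $\RR^3$.

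By Step 1, the surface $X=\{u=1\}$ equals $\{rP=1\}$. Near $X$ we have $P=\sqrt u/r$
and $\sqrt u\,(5-u)^2/16=1+O((u-1)^2)$. So $f-1/(2r)$ vanishes to second order along
$X$, and
\begin{equation}\label{eq:onX}
f=\frac1{2r},\qquad\nabla f=-\frac{x}{2r^3}\qquad\text{on }X.
\end{equation}
In particular, $X$ lies in the tangency variety with center $0$.

\emph{Step 3: the surface $X$ at infinity.} Put $t=1/r$ and $\xi=x_1/r$. For $x_3>0$,
\begin{equation}\label{eq:chart}
x=\Bigl(\frac\xi t,\ vt,\ \frac{\sqrt{1-\xi^2-v^2t^4}}t\Bigr).
\end{equation}
Near $(t,\xi,v)=(0,0,1)$, replace $v$ by the analytic coordinate
\[
w=2(v-1)\,v^{-3/2}\sqrt{(v+1)^2-t(v+2)/2}.
\]
By \eqref{eq:minus}, the equation of $X$ becomes $w^2=t(t^2+\xi^2)$. Thus
\eqref{eq:chart} maps the part of $D$ near the origin into $X$. There $f=t/2$, which
shows that $f^*=0$.

By \eqref{eq:onX}, the polynomial $M-f$ and the polynomials in \eqref{def:tent}
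restrict on $D$ to
\[
M-t/2,\qquad1-t^2/4,\qquad1-4^{-l}t^{2l-2}(1+t^2)^{l+1}.
\]
Let $g$ be any one of them. It is positive at $t=0$. So it is the square of an
analytic germ, and the part of $D$ near the origin is mapped into the corresponding
set $K$. If $f_N\ge0$, Lemma \ref{lem:exact} gives $t/2=\sigma_0+\sigma_1g$ there,
with $\sigma_0,\sigma_1$ SOS in $\RR[x]$. By \eqref{eq:chart}, every polynomial in $x$
becomes analytic in $(t,\xi,w)$ after multiplication by a power of $t$. Multiplying
the identity by a large even power of $t$ contradicts Lemma \ref{lem:D4}.
\end{proof}

\begin{remark}
On $X\cap\{f\le M\}$, the polynomial $f$ is positive and tame, and all but finitely
many of its fibers have dimension at most one. The proof shows that $f$ is not in
the preordering defined by $u-1=0$ and $M-f\ge0$. So the dimension bound in Corollary
\ref{cor:curve} cannot be raised to two.
\end{remark}

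\section{Exact Certificates for Rational Functions}\label{sec:rat}

In this section, we first modify the tangency equations so that they are exact
without a generic center. Then we apply them to \eqref{pro:r}.

\subsection{Removing the genericity}

Write $\rho=\|x\|^2$. In Theorem \ref{thm:counter}, the map $(f,\rho)$ does send $X$
to a curve. What fails is the parity condition (ii) of Theorem \ref{thm:pos}, since
$\ord f=1$ and $\ord\rho=-2$. The missing information is the sign of the Lagrange
multiplier, which we record by writing the multiplier as a square $\tau^2$.

The resulting equations are Nie's Jacobian equations for the proximal objective
$\rho/2+\tau^2f$, with $\tau$ as a variable. Coercive perturbations with a fixed
parameter were used by Jibetean and Laurent \cite{JL} to approximate $f^*$ from above.

\begin{theorem}\label{thm:prox}
Suppose that at every point of $S$ the gradients $\nabla h_i$ are linearly independent
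and all $g_j$ are positive. Let $T\subset\RR[x,\tau]$ be the preordering given by the
constraints of $S$ and the vanishing of all minors of size $m_1+1$ of
\[
\bigl[\,x+\tau^2\nabla f\quad\nabla h_1\quad\cdots\quad\nabla h_{m_1}\bigr].
\]
If $f>0$ on $S$, then $f\in T$. If $f\in T$, then $f\ge0$ on $S$.
\end{theorem}

\begin{proof}
The set $K$ described by $T$ consists of the pairs $(x,\tau)$ such that $x\in S$ and
$x+\tau^2\nabla f$ is normal to $S$. On every path or manifold in $K$ we therefore have
\begin{equation}\label{eq:diff}
d\rho=-2\tau^2\,df.
\end{equation}

Let $f>0$ on $S$. We check the hypotheses of Theorem \ref{thm:pos} for
$F=(f,\rho+\tau^2,\tau)$. If $f$ were unbounded on $K$, it would increase to infinity
along a smooth semialgebraic path. By \eqref{eq:diff}, $\rho$ would be nonincreasing on
this path. Then $x$ and $f$ would be bounded, a contradiction.

Partition $K$ into finitely many smooth semialgebraic manifolds, and let $E$ be the set
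of critical values of $f$ on them. Outside $f^{-1}(E)$ we have $df\ne0$. The exterior
derivative of \eqref{eq:diff} gives $d(\tau^2)\wedge df=0$. So the map
$(f,\rho,\tau^2)$ has rank one there, which proves (i).

Consider an end along which $f\to0$. Since $f$ has a positive lower bound on each
bounded subset of $S$, we have $\rho\to\infty$. The end lifts to a smooth semialgebraic
path in $K$, so \eqref{eq:diff} holds for its Laurent series. Both $\ord f$ and
$\ord\rho$ are nonzero, so differentiation lowers each by one. Hence
\[
\ord\rho=2\ord\tau+\ord f.
\]
Since $\rho\in T$, condition (ii) holds with $G=z_2-z_3^2$. Theorem \ref{thm:pos} gives
$f\in T$.

For the second claim, suppose $f$ is negative somewhere on $S$. Choose $c<0$ that is not
a critical value of $f|_S$ and for which $S\cap\{f\le c\}$ is nonempty. Let $x$ minimize
$\rho$ on this closed set. The gradients of the active constraints at $x$ are
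independent. By the KKT conditions, $x+\mu\nabla f$ is normal to $S$ for some $\mu\ge0$.
Then $(x,\sqrt\mu)\in K$ and $f(x)<0$, so $f\notin T$.
\end{proof}

Adding a constant to $f$ does not change $T$. So the relaxations \eqref{relax} for this
$T$ are always lower bounds for $f^*$, and they are exact whenever $f^*$ is not
achievable. Without constraints there are two further versions. The first uses only the
original variables. The second allows zeros, and is an analogue of the theorem of
\cite{NDS} that needs neither a minimizer nor a radical ideal.

\begin{theorem}\label{thm:free}
Let $f\in\RR[x]$.
\begin{enumerate}
\item[(a)] If $f>0$ on $\RR^n$, there are SOS $\sigma_0,\sigma_1$ and polynomials
$\phi_{ij}$ with
\[
f=\sigma_0-\sigma_1\,x^T\nabla f+\sum_{i<j}\phi_{ij}
\Bigl(x_i\frac{\partial f}{\partial x_j}-x_j\frac{\partial f}{\partial x_i}\Bigr).
\]
Any such identity implies that $f\ge0$ on $\RR^n$.
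\item[(b)] For generic $a$, we have $f\ge0$ on $\RR^n$ if and only if $f$ is SOS in
$\RR[x,\tau]$ modulo $\id{x-a+\tau^2\nabla f}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $g=-x^T\nabla f$. Let $K$ be the set where $g\ge0$ and $x,\nabla f$ are
dependent. On $K$ we have $\rho\nabla f=-gx$, hence $2\rho\,df=-g\,d\rho$. We follow the
previous proof with $F=(f,\rho,g)$ and with $f(0)$ added to $E$. Since $f$ is
nonincreasing when $\rho$ increases along a path in $K$, it is bounded on $K$. Outside
$f^{-1}(E)$ we have $d\rho\ne0$ and $d(g/\rho)\wedge d\rho=0$, which gives (i). Along an
end with $f\to0$ we get $\ord g=\ord f$, which gives (ii). For the converse, the point
$x$ found at the end of the previous proof satisfies $x+\mu\nabla f=0$ with $\mu\ge0$,
so it lies in $K$.

(b) The ``if'' part is Theorem \ref{thm:prox} after a translation. Let $f\ge0$ be nonzero.
The real zero set $K$ of the ideal is the fiber of $(x,\tau)\mapsto x+\tau^2\nabla f$ over
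$a$. For generic $a$ we have $\dim K\le1$ and $f(a)>0$. A zero of $f$ on $K$ would have
$\nabla f=0$ and so $x=a$. Thus $f>0$ on $K$. It is bounded on $K$ by \eqref{eq:diff},
with $\rho$ replaced by $\|x-a\|^2$. Now apply Corollary \ref{cor:curve}.
\end{proof}

\begin{example}
On the surface $X$ of Theorem \ref{thm:counter}, formula \eqref{eq:onX} gives
$f=-x^T\nabla f$. If also $x+\tau^2\nabla f=0$, then $\tau^2=2r^3$ and $f=(2\tau f^2)^2$.
So each modification removes the obstruction on $X$.\hfill$\square$
\end{example}

\subsection{Minimizing rational functions}

For the data of \eqref{pro:r}, put
\[
B=\bigl[\,q\nabla p-p\nabla q\quad\nabla h_1\quad\cdots\quad\nabla h_{m_1}\bigr],
\qquad\omega=g_1\cdots g_{m_2}\det(B^TB),
\]
and let $U=\{x\in S\mid q(x)\omega(x)\ne0\}$. Thus $U$ is obtained from $S$ by deleting
the zeros of $q$ and of the $g_j$, the singular points, and the critical points of $p/q$.
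Minimizing $p/q$ on $U$ is the same as solving
\begin{equation}\label{pro:lift}
\left\{
\begin{aligned}
\inf_{x,y}\ &\ f(x,y):=y\,p(x)\,\omega(x)\\
\text{s.t.}\ &\ h_1(x)=\cdots=h_{m_1}(x)=0,\quad y\,q(x)\,\omega(x)=1,\\
&\ g_1(x)\ge0,\ldots,g_{m_2}(x)\ge0.
\end{aligned}\right.
\end{equation}
Let $T\subset\RR[x,y,\tau]$ be the preordering that Theorem \ref{thm:prox} attaches to
\eqref{pro:lift}, and let $r_N=\sup\{\gamma\mid f-\gamma\in T^{(N)}\}$. The construction
uses only derivatives and determinants of the input polynomials.

\begin{theorem}\label{thm:rational}
For every $\gamma\in\RR$, we have $p/q\ge\gamma$ on $U$ if and only if $f-\gamma\in T$.
Hence $r_N=\inf_Up/q$ for all large $N$. In particular, $r_N=r^*$ for all large $N$ if
$U$ is dense in $S\cap\{q\ne0\}$. This includes every nonconstant rational function on
$S=\RR^n$.
\end{theorem}

\begin{proof}
On the feasible set of \eqref{pro:lift}, all $g_j$ are positive and the $\nabla h_i$ are
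independent. Only the last equation involves $y$, and its derivative in $y$ is
$q\omega\ne0$. So Theorem \ref{thm:prox} applies to $f-\gamma$. The function $p/q$ has no
critical point on the manifold $U$, and therefore no minimizer. Hence $p/q\ge\gamma$ on $U$
implies $p/q>\gamma$ on $U$, and the two implications of Theorem \ref{thm:prox} give the
equivalence.

If $\inf_Up/q$ is finite, take it as $\gamma$. If it is $-\infty$, every relaxation is
infeasible. If $U$ is empty, then $-1\in T$ and $r_N=+\infty$ for large $N$. Finally, if
$S=\RR^n$ and $p/q$ is nonconstant, then $q\omega$ is a nonzero polynomial, so $U$ is dense.
\end{proof}

The density condition places no restriction on the dimension of the singular locus. It
can fail, for example, at isolated feasible points. With finitely many singularities, such
cases are covered by the Jacobian relaxation.

Precisely, \cite[Assumption 3.4]{GWZ} requires that $m_1\le n$, that at most $n-m_1$
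inequalities are active at any point of $S$, and that for each index set $J$ with
$|J|\le n-m_1$ the Jacobian of $(h,g_J)$ drops rank at only finitely many of their common
complex zeros. These conditions pass to the problem of minimizing $yp$ subject to $x\in S$
and $yq=1$. Let $j_N$ be the value of its $N$-th Jacobian relaxation. By
\cite[Theorem 3.9]{GWZ}, for large $N$ we have $j_N\ge r^*$, with equality if $r^*$ is
achievable.

\begin{cor}
Under \cite[Assumption 3.4]{GWZ}, we have $\min\{r_N,j_N\}=r^*$ for all large $N$.
\end{cor}

\begin{proof}
Both values are at least $r^*$ for large $N$. So it suffices to show that $\inf_Up/q=r^*$
when $r^*$ is not achievable. Let $S^\circ$ be the manifold of nonsingular points of $S$
with $q\ne0$ and all $g_j>0$. Its closure contains every nonsingular point of $S$ with
$q\ne0$. On each of its finitely many connected components, either $p/q$ is constant or
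$U$ is dense. Hence $p/q$ takes finitely many values on the feasible points outside the
closure of $U$. Each of these values exceeds $r^*$, so $\inf_Up/q=r^*$.
\end{proof}

\begin{example}
In \cite{GWZ}, the problem
\[
\min\ \frac{x_1}{(x_1-x_2)^2}\quad\text{s.t.}\quad x_1^2(x_1-x_2)=1,\ x_1\ge1
\]
shows the effect of a set that is not closed at infinity: homogenization returns $0$,
whereas $r^*=1$. On the feasible curve the objective equals $x_1^5$, and $U$ is the dense
part where $x_1>1$. Theorem \ref{thm:rational} gives $r_N=1$ for all large $N$.
\hfill$\square$
\end{example}

Our proofs give no bound on the order at which the relaxations become exact, and we make
no claim about their numerical performance. We also leave open whether the gradient
tentacle relaxations are always exact in two variables.

\end{document}
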